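# Maximum likelihood after correlation screening in Gaussian graphical models: Exact asymptotics and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step estimators of Gaussian graphical models screen pairs of variables and then maximize the likelihood on the retained graph, using the same data twice. We determine the first-order behavior of this maximum likelihood fit when correlation screening retains about $\gamma n/\{2\log(p/n)\}$ false neighbors per variable. We obtain a closed-form approximation to the fitted concentration matrix, and exact limits for its likelihood gain and Kullback–Leibler loss. A phase transition occurs at $\gamma\,\mathrm{tr}(\Sigma^2)/p=1$, where $\Sigma$ is the true correlation matrix. Above it, the fitted covariance matrix places an explicit positive fraction of its total variance in $n$ spurious directions. Below it, this fraction is zero. We assume a bounded spectrum, a true graph of polynomial growth whose edges pass the screen, $(\log p)^K\le n\le p^{1/2-\epsilon}$, and a noncritical $\gamma$. For independent variables and $n=p^{o(1)}$, the same conclusions hold after neighborhood LASSO screening.

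**Keywords** covariance selection, graphical model, phase transition, random kernel matrix, sure screening

**MSC(2010)** 62H12, 60B20

## 1 Introduction

Screening is meant to be generous. A true edge that is discarded cannot be recovered, whereas a false edge can be dealt with later. Yang and Zhu [22] build a two-step method on this principle. They screen by neighborhood LASSO, which may retain up to $n$ neighbors per variable. They then compute the maximum likelihood estimate (MLE) on the retained graph and use it to weight a graphical LASSO. This raises a basic question: what does the MLE do when the screen really is generous?

Most existing results are of two types. The first type gives error bounds when the fitted graph is very sparse. Zhou et al. [23] analyze refitting after a thresholding step that removes most false edges, and Ravikumar et al. [19] treat penalized likelihood when $n$ exceeds a multiple of $\log p$ times the squared degree. The second type concerns existence of the MLE [3, 14], which is guaranteed when all degrees are below $n$. For graphs selected by the graphical LASSO, existence has been studied by simulation [4]; see also the survey [2]. Neither type describes the estimate at degrees of order $n/\log p$, a scale familiar from sure screening [10]. For regression, there are exact high-dimensional theories of the MLE [21] and of spurious fit [11]. We know of no counterpart for a graphical model fitted after screening.

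In this paper, we give such a theory for correlation screening [17]. We assume that the true model is well conditioned, that its graph has polynomial growth and passes the screen, and that $(\log p)^K\le n\le p^{1/2-\epsilon}$. The controlling quantity is $\gamma$, the sum of the squared spurious correlations retained at a typical variable. For every noncritical $\gamma$, we find the MLE to first order, together with its likelihood and its loss. When the number of false neighbors per variable exceeds

$$\frac{n}{2\log(p/n)}\cdot\frac{p}{\mathrm{tr}(\Sigma^2)}$$

by a fixed factor, the fitted covariance matrix acquires an eigenvalue of order at least $p/n$. This happens at degree $o(n)$, long before the MLE can cease to exist.

Several ingredients have precedents. Our closed form is a version of the Bethe Hessian [7, 20]. Related formulas are exact on forests and have been used to approximate sparse graphical LASSO solutions [13]. In our regime the degree times the size of an entry diverges, so perturbation bounds based on absolute row sums do not apply. The separation of a kernel matrix into a linear part and a noise part comes from [6, 12]. The trace estimates of [16] for sparse geometric graphs lose logarithmic factors in the noise term, while we need its exact spectral edge. Our limiting likelihood has the form of the mutual information in a spiked Wigner model [15], although the proof does not use that result.

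Section 2 defines the estimator, and Section 3 states the theorems. Section 4 evaluates the formulas in two examples, and Section 5 summarizes the paper. The proofs are given in Appendix A.

## 2 Maximum likelihood after screening

We observe $n$ independent samples from $\mathcal N_p(0,\Sigma)$. Let $\Theta=\Sigma^{-1}$, and let $S$ be its edge set. The procedure is equivariant under rescaling of the variables, so we take $\Sigma_{ii}=1$. Let $X$ be the $p\times n$ data matrix divided by $\sqrt n$, with rows $x_i$. Write $\hat\Sigma=XX^{\mathrm T}=(s_{ij})$ and $r_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$.

**Step 1** (Screening). For a threshold $\tau$, let $\hat A=\{(i,j): i\ne j,\ |r_{ij}|\ge\tau\}$.

**Step 2** (Refitting). Let $\mathcal M_{\hat A}$ be the set of positive definite matrices whose off-diagonal entries vanish outside $\hat A$. Set

$$\widetilde\Theta=\arg\max_{\Omega\in\mathcal M_{\hat A}}\ell(\Omega),\qquad \ell(\Omega)=\log\det\Omega-\mathrm{tr}(\hat\Sigma\Omega).$$

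Let $U$ be standard normal, and put $\alpha=\mathrm P(|U|\ge\sqrt n\tau)$ and $d=p\alpha$. Asymptotically, $d$ is the number of false neighbors of each variable. We consider thresholds for which

$$d\tau^2\to\gamma\in(0,\infty).\tag{2.1}$$

Then $n\tau^2\sim2\log(p/n)$ and $d\sim\gamma n/\{2\log(p/n)\}$.

Write $\langle M\rangle=\mathrm{tr}(M)/p$. Define $m=0$ if $\gamma\langle\Sigma^2\rangle\le1$. Otherwise, let $m$ be the unique root in $(0,1)$ of

$$\gamma\langle\Sigma^2(I+\gamma m\Sigma)^{-1}\rangle=1.\tag{2.2}$$

In both cases, set

$$\Phi=\langle\log(I+\gamma m\Sigma)\rangle+\frac\gamma2(1-m)^2.\tag{2.3}$$

## 3 Theoretical results

We use the following assumptions, in which $\kappa$, $D$ and $\epsilon$ are fixed positive constants.

(C.1) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

(C.2) In the graph $S$, every ball of radius $r\ge1$ has at most $\kappa r^D$ vertices.

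(C.3) $(\log p)^K\le n\le p^{1/2-\epsilon}$, where $K$ is a sufficiently large constant depending on $\kappa$, $D$ and $\epsilon$.

(C.4) Relation (2.1) holds, $\liminf|\gamma\langle\Sigma^2\rangle-1|>0$, and $\min_{(i,j)\in S}|\Sigma_{ij}|/\tau\to\infty$.

Condition (C.2) covers chains, lattices and blocks of bounded size. The last part of (C.4) only ensures that $S\subseteq\hat A$. Without it, the results hold for $\hat A\cup S$. No irrepresentable condition is needed.

Let $\|\cdot\|_*$ denote the trace norm. Let $M_{\hat A}$ be the matrix that agrees with $M$ on $\hat A$ and is zero elsewhere.

**Theorem 3.1.** *Suppose* (C.1)–(C.4) *hold. With probability tending to one, $\widetilde\Theta$ exists. Moreover,*

$$\frac1p\big\|\widetilde\Theta-\{\Theta+\gamma I-(\hat\Sigma-\Sigma)_{\hat A}\}\big\|_*=o_{\mathrm P}(1),\tag{3.1}$$

$$\frac1p\{\ell(\widetilde\Theta)-\ell(\Theta)\}=\Phi+o_{\mathrm P}(1),\tag{3.2}$$

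$$\frac1p\{\mathrm{tr}(\Sigma\widetilde\Theta)-\log\det(\Sigma\widetilde\Theta)-p\}=\gamma-\Phi+o_{\mathrm P}(1).\tag{3.3}$$

Thus the diagonal of the concentration matrix is overestimated by $\gamma$ on average. The left side of (3.3) is twice the Kullback–Leibler loss per variable. The classical parameter count for a fixed graph would predict a value of order $d/n\to0$ in both (3.2) and (3.3).

The approximation (3.1) has the same form on both sides of the transition. The transition becomes visible when the estimate is inverted.

**Theorem 3.2.** *Suppose* (C.1)–(C.4) *hold, and let $\Lambda_1\ge\cdots\ge\Lambda_p$ be the eigenvalues of $\widetilde\Theta^{-1}$. Then*

$$\frac{\Lambda_1+\cdots+\Lambda_n}{\Lambda_1+\cdots+\Lambda_p}=m+o_{\mathrm P}(1).$$

*In particular, if $\liminf\gamma\langle\Sigma^2\rangle>1$, then $m$ is bounded away from zero and $\Lambda_1\ge(m-o_{\mathrm P}(1))p/n$.*

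For the true covariance matrix, this ratio is at most $\kappa n/p$. The operator norm of $\hat\Sigma$ is of order $p/n$. Hence, above the transition, the operator norm error of the refitted covariance matrix is at least of the order of the error of $\hat\Sigma$ itself.

Next we consider the screen of [22]. Let $u_i=x_i/|x_i|$. For each $i$, minimize

$$\frac12\Big|u_i-\sum_{j\ne i}\beta_{ij}u_j\Big|^2+\lambda_1\sum_{j\ne i}|\beta_{ij}|,$$

and retain $(i,j)$ when $\hat\beta_{ij}\ne0$ or $\hat\beta_{ji}\ne0$.

**Theorem 3.3.** *Suppose $\Sigma=I$, $n\ge(\log p)^K$ and $\log n=o(\log p)$. Let $\tau$ satisfy* (2.1) *with $\gamma\ne1$, and set $\lambda_1=\tau-\gamma/(n\tau)$. Then the conclusions of Theorems* 3.1 *and* 3.2 *hold when $\hat A$ is the neighborhood LASSO graph.*

This penalty is smaller than the one in [22, Theorem 3.1], which retains no false edges in this model with high probability.

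## 4 Numerical results

We evaluate the limits for the first two simulation models of [22], after standardization. The numbers come from (2.2) and (2.3), and not from simulation.

**Model 1.** The variables are independent. For $\gamma<1$, we have $m=0$ and $\Phi=\gamma/2$. For $\gamma>1$,

$$m=1-\frac1\gamma,\qquad \Phi=\log\gamma+\frac1{2\gamma}.$$

The two branches of $\Phi$ agree through their second derivatives at $\gamma=1$. The likelihood therefore gives little warning of the transition.

**Model 2.** The concentration matrix is tridiagonal, with entries $1$ and $0.3$. Away from the ends of the chain, $\Sigma_{ij}\approx(-1/3)^{|i-j|}$. Hence $\langle\Sigma^2\rangle\to5/4$, and the transition is at $\gamma=4/5$. Above it, $m$ is the root in $(0,1)$ of $(1-m)^2(\gamma m+1/2)(\gamma m+2)=1$.

**Table 1** Limiting spurious variance fraction $m$, likelihood gain $\Phi$ and loss $\gamma-\Phi$

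| $\gamma$ | Model 1: $m$ | Gain | Loss | Model 2: $m$ | Gain | Loss |
|---|---|---|---|---|---|---|
| 0.5 | 0 | 0.25 | 0.25 | 0 | 0.25 | 0.25 |
| 2 | 0.50 | 0.94 | 1.06 | 0.55 | 0.91 | 1.09 |
| 4 | 0.75 | 1.51 | 2.49 | 0.76 | 1.45 | 2.55 |

Some error terms in our proofs decay only logarithmically in $p$, so these limits may be approached slowly.

## 5 Summary

Under (C.1)–(C.4), we have determined the MLE after correlation screening to first order. We have also located the screening size at which its inverse becomes partly a spurious factor model. This size is of order $n/\log p$ per variable, and dependence among the variables lowers it.

Four questions remain open. We have not treated the critical point, or graphs of exponential growth. The neighborhood LASSO is covered only for independent variables. Finally, (3.1) is not an entrywise bound, so it does not determine the weighted graphical LASSO that follows the refit in [22].

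## References

1 Bartal Y. Probabilistic approximation of metric spaces and its algorithmic applications. In: Proceedings of FOCS, 1996, 184–193

2 Bernstein D I. Rigidity theory in statistical inference. arXiv:2601.10864, 2026

3 Bernstein D I, Dewar S, Gortler S J, et al. Maximum likelihood thresholds via graph rigidity. Ann Appl Probab, 2024, 34: 3288–3319

4 Bernstein D I, Outlaw H. Maximum likelihood thresholds of Gaussian graphical models and graphical lasso. arXiv:2312.03145, 2023

5 Biane P. On the free convolution with a semi-circular distribution. Indiana Univ Math J, 1997, 46: 705–718

6 Cheng X, Singer A. The spectrum of random inner-product kernel matrices. Random Matrices Theory Appl, 2013, 2: 1350010

7 Dall'Amico L, Couillet R, Tremblay N. Nishimori meets Bethe: A spectral method for node classification in sparse weighted graphs. J Stat Mech, 2021: 093405

8 Demko S, Moss W F, Smith P W. Decay rates for inverses of band matrices. Math Comp, 1984, 43: 491–499

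9 Fakcharoenphol J, Rao S, Talwar K. A tight bound on approximating arbitrary metrics by tree metrics. J Comput System Sci, 2004, 69: 485–497

10 Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc Ser B, 2008, 70: 849–911

11 Fan J, Zhou W-X. Guarding against spurious discoveries in high dimensions. J Mach Learn Res, 2016, 17

12 Fan Z, Montanari A. The spectral norm of random inner-product kernel matrices. Probab Theory Related Fields, 2019, 173: 27–85

13 Fattahi S, Sojoudi S. Graphical lasso and thresholding: Equivalence and closed-form solutions. J Mach Learn Res, 2019, 20

14 Gross E, Sullivant S. The maximum likelihood threshold of a graph. Bernoulli, 2018, 24: 386–407

15 Lelarge M, Miolane L. Fundamental limits of symmetric low-rank matrix estimation. Probab Theory Related Fields, 2019, 173: 859–929

16 Liu S, Mohanty S, Schramm T, et al. Local and global expansion in random geometric graphs. In: Proceedings of STOC, 2023

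17 Luo S, Song R, Witten D. Sure screening for Gaussian graphical models. arXiv:1407.7819, 2014

18 Pastur L A. On the spectrum of random matrices. Theoret Math Phys, 1972, 10: 67–74

19 Ravikumar P, Wainwright M J, Raskutti G, et al. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. Electron J Stat, 2011, 5: 935–980

20 Saade A, Krzakala F, Zdeborová L. Spectral clustering of graphs with the Bethe Hessian. In: Advances in Neural Information Processing Systems, 2014

21 Sur P, Candès E J. A modern maximum-likelihood theory for high-dimensional logistic regression. Proc Natl Acad Sci USA, 2019, 116: 14516–14525

22 Yang Y H, Zhu J. A two-step method for estimating high-dimensional Gaussian graphical models. Sci China Math, 2020, 63: 1203–1218

23 Zhou S, Rütimann P, Xu M, et al. High-dimensional covariance estimation based on Gaussian graphical models. J Mach Learn Res, 2011, 12: 2975–3026

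## Appendix A

We construct a feasible concentration matrix and an approximate positive definite completion of $\hat\Sigma$ whose objective values match. This is done first for independent blocks of variables, and then transferred to the general model.

Put $\delta=n^{-1/2}$ and $t=\tau/\delta$. Then $t^2\asymp\log p$ and $\alpha\asymp n/(pt^2)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c$ and $C$ may change from line to line.

An event is *overwhelming* if it fails with probability smaller than every power of $1/p$. Bounds on random quantities are meant on such events unless stated otherwise. We write $\xi\prec\eta$, or $\xi=O_\prec(\eta)$, if $|\xi|\le(\log p)^C\eta$. A quantity is *negligible* if it is $\prec n^{-c}$. Only finitely many exponents occur, so negligible quantities tend to zero when $K$ is large.

We use Gaussian concentration as follows. If a function of rows of $X$ is $L$-Lipschitz on an overwhelming set, then, by Lipschitz extension, it lies within $O_\prec(L\delta)$ of its median. Our functions have polynomially bounded fourth moments. The median may therefore be replaced by the mean or, for a nonnegative function, by the $L^2$ norm.

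Fix $\omega\ge1/\log p$ with $\omega t\to0$, and put $\tau_0=\tau-\delta(\log t)/t$. Define even, continuous, piecewise linear cutoffs by

$$\chi(r)=\begin{cases}0,&|r|\le\tau+\omega\delta,\\1,&|r|\ge\tau+2\omega\delta,\end{cases}\qquad \psi(r)=\begin{cases}0,&|r|\le\tau_0-\delta/t,\\1,&|r|\ge\tau_0.\end{cases}$$

Let

$$f(r)=r\chi(r),\qquad\theta=n\,\mathrm E[\delta Uf(\delta U)],\qquad h(r)=f(r)-\theta r.$$

The Lipschitz constants of $f$ and $\psi$ are $\prec1$ and $\prec\sqrt n$, respectively. We have $\mathrm E[Uh(\delta U)]=0$. Normal tail estimates give

$$\mathrm E\psi(\delta U)\le Ct\alpha,\qquad p\,\mathrm Eh(\delta U)^2\to\gamma,\qquad p\theta/n\to\gamma.$$

Standard Gaussian bounds, with a union bound over $J$, give

$$\max_{i,j}|s_{ij}-\Sigma_{ij}|\prec\delta,\qquad\|X\|^2\le Cp/n,\qquad\max_{|J|\le2n}\|X_J\|\prec1,\tag{A.1}$$

where $X_J$ consists of the rows in $J$. Write $\psi_{ij}=\psi(s_{ij})$.

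### A.1 Independent blocks

In this subsection, $\Sigma$ is block diagonal with blocks of size $\prec1$. It has unit diagonal, satisfies (C.1), and is noncritical. We take $\gamma$ to be exactly $p\,\mathrm Eh(\delta U)^2$, and define $m$ and $\Phi$ accordingly. All estimates are uniform over such models.

Set $b=\gamma m$ and $T=(\Theta+bI)^{-1}$. Then

$$\Sigma-T=bT\Sigma,\qquad\langle T\rangle=1-m,\qquad\gamma\langle T\Sigma\rangle\le1,\tag{A.2}$$

with equality in the last relation if $b>0$.

For $i,j$ in different blocks, put $Y_{ij}=f(s_{ij})$ and $N_{ij}=h(s_{ij})$. Both matrices vanish on the diagonal blocks. Suppose $|\varphi|\le1$ and $\varphi$ vanishes wherever $\psi$ does. Bernstein's inequality, conditional on $x_i$, gives

$$\sum_j\varphi(s_{ij})=p\,\mathrm E\varphi(\delta U)+O_\prec(\sqrt n),\tag{A.3}$$

where $j$ ranges outside the block of $i$. In particular, at most $Ctd\le n$ such $j$ have $\psi_{ij}\ne0$.

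Fix a block $B$, and let $y=N_{B,B^c}$ have rows $y_a$. Let $\mathrm E'$ denote expectation given the rows of $X$ outside $B$. We may assume that, given these rows, (A.1) and the last count hold with overwhelming conditional probability.

**Lemma A.1.** (a) *The matrix $(\mathrm E'y_{ak}y_{a'l})$, indexed by $B\times B^c$, equals $(\gamma/p)(I+R)$ with $\|R\|$ negligible. Also, $\mathrm E'y_{aj}s_{aj}\prec\delta/p$.*

(b) *For $i\in B$ and $j\notin B$, consider the matrix $(\mathrm E'\psi_{ij}^2y_{ak}y_{a'l})$, with $k,l$ outside $B$ and outside the block of $j$. Its norm is at most $Ct\alpha/p$.*

(c) *For two or three indices $j$ in distinct blocks outside $B$, we have $\mathrm E'\prod_j\psi_{ij}^2=(1+O_\prec(\delta))\prod_j\mathrm E'\psi_{ij}^2$.*

*Proof.* Conditionally, the variables $\sqrt n\,s_{ak}$ are Gaussian with covariances $\Sigma_{aa'}s_{kl}$. We may truncate them at $\log^2p$. On the truncated region, changing a well-conditioned covariance matrix of bounded dimension by $O_\prec(\delta)$ multiplies the density by $1+O_\prec(\delta)$. This proves (c). It also gives

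$$\mathrm E'|y_{ak}|\prec\alpha\delta,\qquad\mathrm E'[y_{ak}\sqrt n\,s_{ak}]\prec\alpha\delta^2,\tag{A.4}$$

as well as the required diagonal entries in (a) and (b). The second claim of (a) follows from (A.4).

Suppose that $k,l$ lie in one block and $(a,k)\ne(a',l)$. The correlation of $s_{ak}$ and $s_{a'l}$ is then at most $1-c$ in absolute value. Both exceed $\tau$ in absolute value with probability $\prec\alpha^{1+c}$, so $\mathrm E'|y_{ak}y_{a'l}|\prec\alpha^c/p$. Each row has $\prec1$ such entries.

If $k,l$ lie in different blocks, expand the joint density to second order in the off-diagonal covariances. The remainder contributes $\prec\delta^3(\alpha\delta)^2$. Since $h$ is odd, every surviving term contains the first Hermite coefficients of both factors $h$ and at least one covariance. By (A.4), it obeys the same bound. The absolute row sum of these entries is $\prec p\alpha^2\delta^5\prec\delta/p$. This proves (a).

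For (b), include $s_{ij}$ as a third variable. Its correlations with the other two are $\prec\delta$, and $\psi$ is even. Both off-diagonal estimates therefore remain valid with an additional factor $O_\prec(\alpha)$. □

**Lemma A.2.** *Let $F$ be a matrix with rows $F_j$, $j\notin B$, determined by the rows of $X$ outside $B$. Suppose $\|F\|^2\le Cp/n$ and $\|F\|_F^2\le Cp$, and let $\mu=\max(1,\max_j|F_j|)$. For fixed $v\in\mathbb R^B$ with $|v|\le C$, put $x_v=\sum_av_ax_a$ and $\xi_v=\sum_av_aF^{\mathrm T}y_a$. Then*

$$|\xi_v|=|v|(\gamma\|F\|_F^2/p)^{1/2}+O_\prec(n^{-c}\mu).\tag{A.5}$$

*If $\mu\prec1$, then for $i\in B$,*

$$\sum_{j\notin B}\psi_{ij}^2\big(F_j\cdot\xi_v-v_i|F_j|^2y_{ij}\big)^2\le C/t.\tag{A.6}$$

*If in addition $F$ has $n$ columns, then $x_v\cdot\xi_{v'}$ is negligible for any two such vectors $v,v'$, and*

$$\sum_{j\notin B}\psi_{ij}^2\big(F_j\cdot x_v-(\Sigma v)_i(F_j\cdot x_j)s_{ij}\big)^2\le C/t.\tag{A.7}$$

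*Proof.* Let $\Gamma=FF^{\mathrm T}$, so that $\|\Gamma\|_F^2\le Cp^2/n$. Let $\Psi=\mathrm{diag}_j(\psi_{ij})$. We first show that

$$\|\Psi F\|\prec n^{1/6}\mu.\tag{A.8}$$

Split the indices into $\prec1$ classes, each meeting every block at most once, and restrict to one class. In $\mathrm E'\mathrm{tr}(\Psi^2\Gamma)^3$, the terms with a repeated index contribute

$$\prec\mu^2(\alpha p\mu^4+\alpha^2\|\Gamma\|_F^2)\prec n\mu^6.$$

In the other terms, factor the expectation by Lemma A.1(c), and restore the repeated indices at the same cost. The result is

$$\prec\alpha^3\|\Gamma\|^2\,\mathrm{tr}\,\Gamma+\delta\alpha^3\|\Gamma\|_F^3\prec n.$$

Thus the median of $\|\Psi F\|$ satisfies (A.8). By (A.1), the vector $(\psi_{ij})_j$ is $O_\prec(\sqrt n)$-Lipschitz in $x_i$ on the set where it has at most $n$ nonzero entries. Hence $\|\Psi F\|$ fluctuates by $O_\prec(\mu)$, which proves (A.8).

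The function $f$ is supported where $\psi=1$, and $\theta\|F\|\|X\|\le C$. By (A.1) and (A.8), $\xi_v$ is therefore $O_\prec(n^{1/6}\mu)$-Lipschitz on an overwhelming set. Lemma A.1(a) gives its second moment, and (A.5) follows.

Now let $\mu\prec1$. The bracket in (A.6) equals $\sum_{(a,k)\ne(i,j)}v_a\Gamma_{jk}y_{ak}$. For $k$ in the block of $j$ and $(a,k)\ne(i,j)$, we have $\mathrm E'\psi_{ij}^2y_{ak}^2\prec\alpha^c/p$. These terms contribute negligibly to the mean of the left side. By Lemma A.1(b), the remaining terms contribute at most

$$C(t\alpha/p)\|\Gamma\|_F^2\le C/t.$$

Each bracket has mean zero, and so is $\prec n^{-1/3}$ by concentration. The square root of the left side of (A.6) thus has Lipschitz constant

$$\prec\sqrt n\,n^{-1/3}+n^{1/6}n^{1/6}\prec n^{1/3}.$$

The first term comes from changing $\Psi$, and the second from changing the brackets. The fluctuation is $\prec n^{-1/6}$, which proves (A.6).

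In (A.7), we may replace $s_{ij}$ by $s_{ij}/|x_j|^2$ at negligible cost. The bracket is then a centered Gaussian variable, independent of $s_{ij}$, with variance at most $C|F_j|^2/n$. The mean of the sum is at most $Ct\alpha p/n\le C/t$, and the same concentration argument applies. Finally,

$$\mathrm E'[x_v\cdot\xi_{v'}]=\sum_{a,j}v'_a(\Sigma v)_a\frac{F_j\cdot x_j}{|x_j|^2}\,\mathrm E'[y_{aj}s_{aj}]\prec\delta,$$

and the fluctuation of $x_v\cdot\xi_{v'}$ is $\prec n^{-1/3}$. □

By enlarging the logarithmic factors, we may take all failure probabilities so far to be at most $\exp(-c\log^3p)$.

We recall a standard result [5, 18]. Let $H(w)=w+\gamma\langle(\Theta+w)^{-1}\rangle$. For each $\zeta$ in the upper half-plane, the equation $H(w)=\zeta$ has a unique solution $w(\zeta)$ in the upper half-plane. Moreover,

$$g(\zeta):=\langle(\Theta+w(\zeta))^{-1}\rangle=\int(x+\zeta)^{-1}\varrho(dx)$$

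for a compactly supported probability measure $\varrho$.

**Lemma A.3.** *The eigenvalues of $\Theta+\gamma I-N$ lie in $[c,C]$. Its inverse $G$ satisfies*

$$\langle\log G\rangle=-\langle\log\Theta\rangle-\Phi+o(1),$$

*and $\|G_{BB}-T_{BB}\|$ is negligible for every block $B$.*

*Proof.* *The limiting spectrum.* By (A.2), $H(b)=H(0)=\gamma$. On $[0,\gamma]$, the derivative $H''$ lies between positive constants, and $H'(0)=1-\gamma\langle\Sigma^2\rangle$ is bounded away from zero. Hence $H'(b)\ge c$ on either side of the transition.

By the inverse function theorem, $w$ extends to a real increasing function on $(\gamma-c_0,\infty)$ for some constant $c_0>0$. We have $w(\gamma)=b$. On this interval $\Theta+w\succeq cI$ and

$$\gamma\langle(\Theta+w)^{-2}\rangle\le1-c.\tag{A.9}$$

Similarly, $w$ extends to $\zeta\le-C$, where $w(\zeta)=\zeta+O(1)$. Thus $\varrho$ is supported in $[-\gamma+c_0,C]$.

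*The empirical spectrum.* Put $M=\Theta-N$ and $G(\zeta)=(M+\zeta)^{-1}$, with $\mathrm{Im}\,\zeta=\eta$. A prime on a matrix denotes the corresponding matrix with $B$ deleted from the model. Schur's formula gives

$$G(\zeta)_{BB}=(\Theta_{BB}+\zeta-yG'(\zeta)y^{\mathrm T})^{-1}.$$

Write $G'(\zeta)$ as a combination of four positive semidefinite matrices, and apply (A.5) to their square roots. By polarization and interlacing,

$$yG'(\zeta)y^{\mathrm T}=\gamma\langle G(\zeta)\rangle I+O_\prec(n^{-c}/\eta).$$

Consequently, $\hat w=\zeta-\gamma\langle G(\zeta)\rangle$ satisfies $H(\hat w)=\zeta+O_\prec(n^{-c}\eta^{-3})$. Take $\eta=n^{-c/10}$. Uniqueness of the solution and the bound $|w'|\le C\eta^{-2}$ give

$$\|G(\zeta)_{BB}-(\Theta_{BB}+w(\zeta))^{-1}\|\prec\eta^3,\tag{A.10}$$

uniformly for bounded $\mathrm{Re}\,\zeta$. By Poisson smoothing, the spectral measure of $M$ and $\varrho$ differ negligibly on compactly supported Lipschitz test functions.

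*Absence of outliers.* Let $A=LI-M$ for a large constant $L$. Choose

$$L+\gamma-c_0<\rho_1<\rho_2<\rho_3<L+\gamma,$$

with gaps independent of $L$. For $|x|\ge\rho_2$, put $T_B(x)=(\Theta_{BB}+w(x-L))^{-1}$. For $|x|\ge\rho_3$, we have $\|T_B(x)\|_F\le\|T_B(\rho_3)\|_F$. This follows from monotonicity when $x>0$, and from the choice of a large $L$ when $x<0$.

Write $y=y_0+y_1$, where the rows of $y_0$ are the projections onto the spectral subspace of $A'$ for $[-\rho_1,\rho_1]$. Only a negligible fraction of the eigenvalues of $A'$ lie outside this interval. Hence $\|y_1\|_F$ is negligible by (A.5).

Let $A_0$ be the compression of $A$ to the direct sum of $\mathbb R^B$ and this spectral subspace. Let $E$ be the inclusion of $\mathbb R^B$. By (A.5), (A.10) and a grid in $1/x$, the Schur complement of $x-A_0$ on $B$ is definite with the sign of $x$ for all $|x|\ge\rho_2$. Its inverse differs negligibly from $T_B(x)$. Thus

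$$\|A_0\|\le\rho_2,\qquad E^{\mathrm T}(x-A_0)^{-1}E=T_B(x)+O_\prec(n^{-c}).\tag{A.11}$$

Take $k=\lceil\log^{3/2}p\rceil$. Decompose $A^jE=P_j+Q_j$ according to the domain of $A_0$ and its orthogonal complement. Then

$$P_{j+1}=A_0P_j+Ey_1Q_j,\qquad Q_{j+1}=A'Q_j+y_1^{\mathrm T}E^{\mathrm T}P_j.$$

Let $\nu=\max(\rho_3,\|A'^ky_1^{\mathrm T}\|_F^{1/k})$. Hölder's inequality gives $\|A'^jy_1^{\mathrm T}\|_F\le\nu^j$ for $j\le k$. By induction,

$$\|P_j\|\le2\nu^j,\qquad\|Q_j\|_F\le2k\nu^j,\qquad\|P_j-A_0^jE\|_F\le2k^2\|y_1\|\nu^j.$$

Hence $Q_k$ equals $\sum_{j<k}A'^{k-1-j}y_1^{\mathrm T}E^{\mathrm T}A_0^jE$, up to a negligible multiple of $\nu^k$ in Frobenius norm.

Let $(x,u)$ be an eigenpair of $A'$. If $|x|\ge\rho_3$, the component of this sum along $u$ is

$$(yu)^{\mathrm T}E^{\mathrm T}(x^k-A_0^k)(x-A_0)^{-1}E.$$

Otherwise, the component has norm at most $k\rho_3^k|y_1u|$. With (A.11), we obtain

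$$\|A^kE\|_F^2\le p\rho_3^{2k}+(1+o(1))\sum_{(x,u):|x|\ge\rho_3}x^{2k}|T_B(x)yu|^2+o(1)\|A'^ky^{\mathrm T}\|_F^2.$$

This inequality fails with probability at most $\exp(-c\log^3p)$. Since $\mathrm E\|A\|^{4k}\le p^{Ck}$, the exceptional event contributes $o(1)$ to expectations.

By Lemma A.1(a), $\mathrm E'|T_B(x)yu|^2=(1+o(1))(\gamma/p)\|T_B(x)\|_F^2$. Also, $\mathrm{tr}A'^{2k}\le\mathrm{tr}A^{2k}$. Summing over $B$ and using (A.9), we find

$$\mathrm E\,\mathrm{tr}A^{2k}\le2p^2\rho_3^{2k}+(1-c)\,\mathrm E\,\mathrm{tr}A^{2k}.$$

Markov's inequality now gives $\|A\|\le L+\gamma-c$ with overwhelming probability. This proves the eigenvalue bounds. The assertion about $G_{BB}$ follows from (A.10) at $\zeta=\gamma+\mathrm i\eta$.

Finally, for real $\zeta\ge\gamma$,

$$\int\log(x+\zeta)\varrho(dx)=\langle\log(\Theta+w(\zeta))\rangle+\frac\gamma2g(\zeta)^2.$$

Indeed, both sides have derivative $g$, and their difference vanishes at infinity. Taking $\zeta=\gamma$ completes the proof. □

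**Lemma A.4.** (a) *We have $\Theta+\gamma I-Y\succeq-o(1)I$.*

(b) *Let $Z=GX$ and $W=G+b^2ZZ^{\mathrm T}$. Then $\|W_{BB}-\Sigma_{BB}\|$ is negligible for every block $B$. For $i,j$ in different blocks,*

$$|W_{ij}-s_{ij}|\le|s_{ij}-f(s_{ij})|+e_{ij},\qquad\max_i\sum_j\psi_{ij}^2e_{ij}^2\le C/t.$$

*Proof.* Let $Z'=G'X'$. Denote the rows of $Z$ and $Z'$ by $z_j$ and $z'_j$. By interlacing, the eigenvalues of $G'$ lie in $[c,C]$. Thus Lemma A.2 applies to $Z'$ and to $G'^{1/2}$. Block inversion gives

$$G_{B,B^c}=G_{BB}yG',\qquad Z_B=G_{BB}(X_B+yZ'),\qquad Z_{B^c}=Z'+G'y^{\mathrm T}Z_B.\tag{A.12}$$

Let $\mu=\max(1,\max_i|z_i|)$. The last identity gives $\max_j|z'_j|\prec\mu$. The second identity and (A.5) then give $\mu\prec1+n^{-c}\mu$. Hence $\mu\prec1$.

Applying (A.5) to single columns of $G'$ shows that every entry of $G'y^{\mathrm T}$ is negligible. Therefore $|z_j-z'_j|$ and $G_{jj}-G'_{jj}$ are negligible.

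Let $q=\|Z\|_F^2/p$. By (A.12) and Lemmas A.2 and A.3, up to negligible errors,

$$Z_BX_B^{\mathrm T}=(T\Sigma)_{BB},\qquad Z_BZ_B^{\mathrm T}=\{T(\Sigma+\gamma qI)T\}_{BB}.\tag{A.13}$$

Taking traces and using (A.9), we get $q=\langle T^2\Sigma\rangle/(1-\gamma\langle T^2\rangle)$, again up to a negligible error. Note that $T^2+bT^2\Sigma=T\Sigma$. If $b>0$, then (A.2) shows that $\gamma bq-1$ is negligible. On either side of the transition, $W_{BB}$ is therefore negligibly close to

$$(T+b^2T^2\Sigma+bT^2)_{BB}=\Sigma_{BB}.$$

Now fix $i\in B$. For $j\notin B$, (A.12) gives

$$G_{ij}=\sum_aG_{ia}(G'y_a)_j,$$

$$z_i\cdot z_j=\sum_aG_{ia}(x_a+Z'^{\mathrm T}y_a)\cdot z'_j+\sum_a(z_i\cdot z_a)(G'y_a)_j,$$

with sums over $a\in B$. At negligible cost, replace the coefficients $G_{ia}$ and $z_i\cdot z_a$ by their deterministic approximations. These form vectors of bounded norm. By (A.6) and (A.7),

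$$G_{ij}\approx T_{ii}T_{jj}y_{ij},$$

$$z_i\cdot z_j\approx(T\Sigma)_{ii}(T\Sigma)_{jj}s_{ij}+(T_{ii}|z_j|^2+|z_i|^2T_{jj})y_{ij}.$$

Here the squared errors, weighted by $\psi_{ij}^2$, sum over $j$ to at most $C/t$.

Put $m_i=1-T_{ii}\in[0,1]$. Then $m_i=b(T\Sigma)_{ii}$, and $b^2|z_i|^2-m_i$ is negligible. Hence

$$W_{ij}\approx m_im_js_{ij}+(1-m_im_j)y_{ij}.$$

Since $y_{ij}=f(s_{ij})-\theta s_{ij}$ and $\theta$ is negligible, this proves (b).

For (a), fix a unit vector $v\in\mathbb R^n$, and consider $v^{\mathrm T}X^{\mathrm T}GXv$. Let $X$ and $\bar X$ both satisfy (A.1), the degree bound after (A.3), $\|G\|\le C$ and $\mu\prec1$. The difference between the two values of the function is

$$(Zv+\bar Zv)^{\mathrm T}(X-\bar X)v+(\bar Zv)^{\mathrm T}(N-\bar N)Zv.$$

The matrix $Y-\bar Y$ has at most $2n$ nonzero entries in each row. By (A.1), $\|Y-\bar Y\|_F\prec\|X-\bar X\|_F$. On its support,

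$$\sum_{i,j}(\bar Zv)_i^2(Zv)_j^2\prec n|\bar Zv|^2\prec p.$$

The first term and the linear part of $N-\bar N$ are at most $C\sqrt{p/n}\,\|X-\bar X\|_F$. The function is thus $O_\prec(\sqrt p)$-Lipschitz on an overwhelming set that is invariant under rotations of $\mathbb R^n$.

The law of its largest Lipschitz extension does not depend on $v$. Concentration and a net of size $9^n$ show that $X^{\mathrm T}GX$ is within $O_\prec(\sqrt p)=o(p/n)$ of a multiple of the identity. Its trace is given by (A.13). Hence

$$\theta\|X^{\mathrm T}GX\|=\gamma\langle T\Sigma\rangle+o(1)\le1+o(1),$$

and so $\theta\hat\Sigma\preceq(1+o(1))G^{-1}$. Since $\|Y-N-\theta\hat\Sigma\|=o(1)$ and $\|G^{-1}\|\le C$, part (a) follows. □

### A.2 The general model

Call a pair *near* if its distance in $S$ is at most $R_0=\log^2p$, and *far* otherwise. By (C.2), each vertex has $\prec1$ near vertices. Polynomial approximation of $1/x$ on $[1/\kappa,\kappa]$, as in [8], gives $|\Sigma_{ij}|\le Ce^{-cR_0}$ for far pairs.

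By Pinsker's inequality, mutually far groups of rows are therefore independent, up to a total variation error smaller than every power of $1/p$. Splitting the vertices into $\prec1$ classes of mutually far vertices shows that (A.3) holds with the sum taken over $j$ far from $i$.

Let $A_*$ consist of all near pairs and all far pairs with $|s_{ij}|\ge\tau_0$.

**Lemma A.5.** *With probability tending to one, the following holds for every $\Omega\in\mathcal M_{A_*}$ and every matrix $R$ supported on the far pairs of $A_*$:*

$$\sum_{i,j}|R_{ij}\Omega_{ij}|\le C\Big(\max_j\sum_iR_{ij}^2\Big)^{1/2}\mathrm{tr}\,\Omega.$$

*Proof.* Let $J_i$ be the set of far neighbors of $i$ in $A_*$. We first show that the graph induced on each $J_i$ has bounded degree.

Conditioning on $x_i$ and using (C.1), we see that $L$ given vertices all belong to $J_i$ with probability at most $p^{-cL}$. For a large constant $L$, a union bound shows that no ball of radius $R_0$ contains $L$ vertices of any $J_i$.

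For a far pair $(i,j)$, consider $L$ vertices that are far from each other and from $i$ and $j$. They are all common neighbors of $i$ and $j$ with probability at most $\{(\log p)^C\alpha^2\}^L$. Since $p\alpha^2\le p^{-2\epsilon}$, a union bound excludes this event when $L$ is large.

Given $j\in J_i$, take a maximal mutually far subset of $J_i\cap J_j$. The two bounds show that $j$ has at most $L+L^2$ neighbors in $J_i$.

Thus $J_i$ is a union of boundedly many independent sets. On each of them $\Omega$ is diagonal, so positivity of the Schur complement gives

$$\sum_{j\in J_i}\Omega_{ij}^2/\Omega_{jj}\le C\Omega_{ii}.$$

By Cauchy–Schwarz, the sum in the lemma is at most $(C\,\mathrm{tr}\,\Omega)^{1/2}(\sum_{i,j}R_{ij}^2\Omega_{jj})^{1/2}$. □

Call a graph $\hat A$ *admissible* if $S\subseteq\hat A\subseteq A_*$ and the following holds. Each of its far pairs with $|s_{ij}|<\tau+2\omega\delta$ can be assigned to one endpoint, so that every vertex receives $o(d)$ pairs.

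By (A.1), (A.3) and (C.4), the graph of Step 1 is admissible with probability tending to one. It also contains every pair with $f(s_{ij})\ne0$.

We use the following form of the padded decomposition theorem [1, 9]. For every $\Delta$, a metric space on $p$ points has a random partition into sets of diameter at most $\Delta$, such that each ball of radius $r$ is cut with probability at most $Cr\log p/\Delta$.

Apply this to each component of $S$, independently of the data. Take $\Delta$ to be a large power of $\log p$. Then a ball of radius $2R_0$ is cut with probability at most $\pi^2$, where $\pi=(\log p)^{-C}$ and $C$ is as large as we wish.

Discard each vertex whose ball of radius $R_0$ is cut, and let $V_0$ be the set of remaining vertices. The partition splits $V_0$ into mutually far blocks of size $\prec1$. Hence Subsection A.1 applies to $X_{V_0}$, with covariance $\bar\Sigma=\bigoplus_B\Sigma_{BB}$.

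Call the partition *good* if $|V_0|\ge(1-\pi)p$ and the conclusions of that subsection hold. By Markov's inequality and Fubini's theorem, with probability tending to one over the data, the partition is good with conditional probability at least $1-2\pi$. For good partitions, interlacing and continuity show that the block values of $\gamma$, $m$, $\Phi$, $\langle\Sigma^2\rangle$ and $\langle\log\Theta\rangle$ differ from the original ones by $o(1)$.

**Lemma A.6.** *With probability tending to one, there is $W_*\succeq cI$ such that*

$$-\log\det W_*\le\log\det\Theta+p\Phi+o(p),$$

*and such that $\mathrm{tr}(\hat\Sigma\Omega)\ge\mathrm{tr}(W_*\Omega)$ for all $\Omega\in\mathcal M_{\hat A}$, provided $\hat A$ is admissible.*

*Proof.* For a good partition, extend the matrix $W$ of Lemma A.4 by the identity on the discarded vertices. For any other partition, take $W=I$. Let $\bar W$ be the average over partitions. Since $W\succeq G$ on $V_0$, Lemma A.3 and concavity of $\log\det$ give $\bar W\succeq cI$ and the stated determinant bound for $\bar W$.

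Each near pair lies in a block of a good partition with probability at least $1-3\pi$. The entries of $W$ are bounded. Hence the restriction of $\bar W-\hat\Sigma$ to near pairs, including the diagonal, has absolute row sums $o(1)$.

On the far pairs of $A_*$, Lemma A.4(b) and Jensen's inequality give

$$|\bar W_{ij}-s_{ij}|\le|s_{ij}-f(s_{ij})|+4\pi|s_{ij}|+\bar e_{ij},\qquad\max_i\sum_j\bar e_{ij}^2=o(1).$$

We may take $\bar e$ symmetric. It includes the negligible errors at far pairs that fall in one block. The term $4\pi|s_{ij}|$ also has row norms $o(1)$.

On $\hat A$, the term $|s_{ij}-f(s_{ij})|$ is at most $2\tau$ and vanishes except on the assigned pairs. Place each assigned pair in the column of its endpoint. The resulting matrix has squared column norms $o(d\tau^2)=o(1)$.

Lemma A.5 now gives $|\mathrm{tr}\{(\bar W-\hat\Sigma)\Omega\}|\le o(1)\,\mathrm{tr}\,\Omega$, uniformly over $\mathcal M_{\hat A}$. We may therefore take $W_*=(1-o(1))\bar W$. □

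*Proof of Theorem* 3.1. Fix a good partition. Extend its matrix $Y$ by zero, and let $I_0$ be the coordinate projection onto $V_0$. Put

$$\Omega_0=\Theta+(\gamma+\varepsilon)I_0-Y,$$

where $\varepsilon\downarrow0$ sufficiently slowly. The Schur complement of $\Omega_0$ on $V_0$ is $(\Sigma_{V_0V_0})^{-1}+(\gamma+\varepsilon)I-Y$. By Lemma A.4(a), it is at least $(\varepsilon/2)I$. Thus $\Omega_0\in\mathcal M_{\hat A}$.

Up to $o(1)$ in norm, this Schur complement equals $G^{-1}$ minus the rank-$n$ matrix $\theta X_{V_0}X_{V_0}^{\mathrm T}$. Lemma A.3 and interlacing give

$$\log\det\Omega_0=\log\det\Theta+p\Phi+o(p).$$

By (A.3), $\mathrm{tr}(\hat\Sigma Y)=\gamma p+o(p)$. Also, $\mathrm{tr}(\hat\Sigma\Theta)=p+o(p)$. Therefore

$$\mathrm{tr}(\hat\Sigma\Omega_0)=p+o(p),\qquad\ell(\Omega_0)=\ell(\Theta)+p\Phi+o(p).\tag{A.14}$$

Define $\mathcal D(\Omega)=\mathrm{tr}(W_*\Omega)-\log\det(W_*\Omega)-p\ge0$. By Lemma A.6,

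$$\ell(\Omega)\le\ell(\Theta)+p\Phi+o(p)-\mathcal D(\Omega)\quad\text{for all }\Omega\in\mathcal M_{\hat A}.\tag{A.15}$$

The sublevel sets of $\mathcal D$ are compact subsets of the positive definite cone. Hence $\widetilde\Theta$ exists, and it is unique by strict concavity. Relations (A.14) and (A.15) prove (3.2). They also show that $\mathcal D(\widetilde\Theta)$ and $\mathcal D(\Omega_0)$ are $o(p)$.

Since $x-1-\log x\ge c\min\{(x-1)^2,|x-1|\}$ and $W_*\succeq cI$, we have

$$\|\Omega-W_*^{-1}\|_*\le C\big\{\mathcal D(\Omega)+\sqrt{p\mathcal D(\Omega)}\big\}.$$

It follows that

$$\|\widetilde\Theta-\Omega_0\|_*=o(p).\tag{A.16}$$

Next, $\|Y-(\hat\Sigma-\Sigma)_{\hat A}\|_F^2=o(p)$. Indeed, near pairs and pairs within a block contribute $\prec p/n$. Far pairs meeting a discarded vertex contribute $o(p)$, and the assigned pairs contribute $o(pd\tau^2)$. Since $\|M\|_*\le\sqrt p\|M\|_F$, (3.1) follows.

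Finally, $\mathrm{tr}(\hat\Sigma\widetilde\Theta)=p$ at the maximum. Hence (3.2) gives $\log\det(\Sigma\widetilde\Theta)=p\Phi+o(p)$. The matrix $Y$ is supported on far pairs, so $\mathrm{tr}(\Sigma Y)=o(1)$. By (A.16), $\mathrm{tr}(\Sigma\widetilde\Theta)=(1+\gamma)p+o(p)$. This proves (3.3). □

*Proof of Theorem* 3.2. By (A.16) and interlacing, the spectral measures of $\widetilde\Theta$ and $G^{-1}$ are asymptotically the same. The eigenvalues of $G$ are at most a constant $C$, and $\langle G\rangle=1-m+o(1)$.

Write $\widetilde\Theta^{-1}=\Sigma_1+\Sigma_2$, where $\Sigma_1$ is the spectral part with eigenvalues at most $2C$. Then

$$\mathrm{rank}\,\Sigma_1=p-o(p),\qquad\mathrm{tr}\,\Sigma_1=(1-m)p+o(p).$$

The likelihood equations state that $\widetilde\Theta^{-1}$ agrees with $\hat\Sigma$ on the diagonal and on $\hat A$. Thus $\mathrm{tr}\,\widetilde\Theta^{-1}=p+o(p)$ and $\mathrm{tr}\,\Sigma_2=mp+o(p)$.

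By the same equations and (A.14), $\mathrm{tr}(\widetilde\Theta^{-1}\Omega_0)=p+o(p)$. By (A.16),

$$\mathrm{tr}(\Sigma_1\Omega_0)=\mathrm{tr}(\Sigma_1\widetilde\Theta)+o(p)=p+o(p).$$

Hence $\mathrm{tr}(\Sigma_2\Omega_0)=o(p)$.

Consider $\Omega_0+\theta I_0\hat\Sigma I_0$. It has bounded norm. Its block on the discarded vertices and its Schur complement on $V_0$ are both at least $cI$. The matrix itself is therefore at least $cI$, after decreasing $c$. It follows that $\Omega_0$ has at most $n$ eigenvalues below $c$.

Thus $\Omega_0\succeq c(I-P)$ for a projection $P$ of rank $n$. Consequently, $\mathrm{tr}(\Sigma_2P)=mp+o(p)$, and

$$mp-o(p)\le\Lambda_1+\cdots+\Lambda_n\le\mathrm{tr}\,\Sigma_2+2Cn=mp+o(p).$$

This completes the proof. □

*Proof of Theorem* 3.3. Here the blocks are single vertices, and all pairs of distinct vertices are far. We show that $\hat A$ is admissible and omits only $o(p)$ pairs from the support of $Y$.

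Fix $i$, and write $r_j=r_{ij}$ and $u_j=r_ju_i+q_j$. Given $u_i$ and all $r_j$, the vectors $q_j$ have independent uniform directions in $u_i^\perp$. Let

$$J=\{j\ne i:|r_j|\ge\tau-\delta(\log t)/(2t)\}.$$

By (A.1) and (A.3), $|J|\le C\sqrt t\,d$. The matrix $Q$ with columns $q_j$, $j\in J$, therefore satisfies $\|Q^{\mathrm T}Q-I\|\le Ct^{-3/4}$. Restricted to $J$, the LASSO objective is

$$\tfrac12(1-r^{\mathrm T}\beta)^2+\tfrac12|Q\beta|^2+\lambda_1\|\beta\|_1.$$

Let $\hat\beta$ be its minimizer, and let $\beta^\circ$ be the minimizer when $Q^{\mathrm T}Q$ is replaced by $I$.

Put $\sigma=\lambda_1/(1-r^{\mathrm T}\beta^\circ)$. The optimality conditions give $\beta_j^\circ=(\lambda_1/\sigma)\,\mathrm{sign}(r_j)(|r_j|-\sigma)_+$ and

$$\sigma/\lambda_1-1=\sum_{j\in J}|r_j|(|r_j|-\sigma)_+.$$

At $\sigma=\tau+x\delta/t$ with $x$ fixed, the left side is $(\gamma+x+o(1))/t^2$. By (A.3), the right side is $(\gamma e^{-x}+o(1))/t^2$. Monotonicity gives $\sigma=\tau+o(\delta/t)$, uniformly in $i$. Another application of (A.3) gives $|\beta^\circ|\le Ct^{-2}$.

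By strong convexity,

$$|\hat\beta-\beta^\circ|+|r^{\mathrm T}(\hat\beta-\beta^\circ)|\le C\|Q^{\mathrm T}Q-I\|\,|\beta^\circ|\le Ct^{-11/4}.$$

Thus

$$(1-r^{\mathrm T}\hat\beta)\tau=\lambda_1+o(\delta/t),\qquad|Q\hat\beta|\le Ct^{-2}.\tag{A.17}$$

For $j\notin J$, the direction of $q_j$ is conditionally independent of $Q\hat\beta$. Hence $|q_j\cdot Q\hat\beta|\le C\delta/t$, except with probability $p^{-3}$. Since $\log t\to\infty$, the optimality inequalities outside $J$ hold strictly. So $\hat\beta$ is the unique solution of the full LASSO problem, and $\hat A\subseteq A_*$.

Now let $\omega t\to0$ so slowly that three conditions hold: the error in (A.17) is at most $\omega\delta/4$, $t^{3/2}(\omega t)^2\to\infty$, and $(\omega t)^2\log p/\log n\to\infty$.

If $\hat\beta_j\ne0$ and $|s_{ij}|<\tau-\omega\delta$, the optimality condition forces $|\{(Q^{\mathrm T}Q-I)\hat\beta\}_j|\ge\omega\delta/2$. The number of such $j$ is at most

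$$Ct^{-11/2}/(\omega\delta)^2=o(d).$$

By (A.3), only $o(d)$ indices have $\tau-\omega\delta\le|s_{ij}|<\tau+2\omega\delta$. Assigning each pair to a vertex whose regression selected it proves admissibility.

Suppose instead that $|s_{ij}|>\tau+\omega\delta$ and $\hat\beta_j=0$. Then $\hat\beta$ equals the solution $\beta^{(j)}$ restricted to $J\setminus\{j\}$, which does not depend on the direction of $q_j$. By (A.17),

$$|q_j\cdot Q\beta^{(j)}|\ge\omega\delta/2\qquad\text{and}\qquad|Q\beta^{(j)}|\le Ct^{-2}.$$

Given $u_i$ and the correlations, this event has probability at most $2\exp(-c\omega^2t^4)=o(1/n)$ for each $j\in J$. Since $|J|\le n$, Markov's inequality shows that $\hat A$ omits $o_{\mathrm P}(p)$ pairs from the support of $Y$.

In $\Omega_0$, set to zero the off-diagonal rows and columns of the endpoints of these pairs. The result is the direct sum of a principal submatrix of $\Omega_0$ and $(1+\gamma+\varepsilon)I$, so it belongs to $\mathcal M_{\hat A}$. It still has at most $n$ eigenvalues below $c$.

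The rows of $Y$ have bounded norm, so the change has rank $o(p)$ and squared Frobenius norm $o(p)$. Interlacing and (A.3) show that (A.14) still holds if $\varepsilon\downarrow0$ slowly enough. The proofs of Theorems 3.1 and 3.2 now apply to this matrix. □
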